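\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ta}{\tilde{a}}

\title{A Short Proof of the First Moment Deviation Formula\\ for Confounded Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear model in which a hidden scalar variable may confound $n$ predictors and a target. Liu and Chan detect such a confounder by comparing the first moments of two spectral measures, and their main theorem gives the limit of the difference as $n\to\infty$. Their proof uses six lemmas and rests on convergence theorems of Janzing and Sch\"olkopf for random spectral measures. We give a self-contained proof of the same theorem from Chebyshev's inequality and the expansion of three inner products. The confounder's rank one term is removed from the covariance matrix before any limit is taken, so only deterministic matrices need to be handled. The argument also applies without rotation invariance, and it settles two examples that lie outside the hypotheses of the theorem.
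\end{abstract}

\section{Introduction}

A regression of a target $Y$ on predictors $X_n=(x_1,\dots,x_n)^T$ can misstate their causal effects when the two share a hidden cause. A basic model of this situation \citep{js1} is
\begin{align}
X_n&=b_nZ+E_n, \label{eq:x}\\
Y&=a_n^TX_n+cZ+F. \label{eq:y}
\end{align}
Here $a_n,b_n\in\mathbb{R}^n$, and $c\in\mathbb{R}$ is fixed. The hidden scalar $Z$ has unit variance, and $Z$, $E_n$, $F$ are independent. The predictors have covariance
\begin{equation}\label{eq:cov}
\Sigma_{X_n}=\Sigma_{E_n}+b_nb_n^T,
\end{equation}
and $\Sigma_{X_nY}=\Sigma_{X_n}a_n+cb_n$. Hence the regression vector is
\begin{equation}\label{eq:reg}
\ta_n=\Sigma_{X_n}^{-1}\Sigma_{X_nY}
=\underbrace{a_n}_{\text{causal part}}+\underbrace{c\,\Sigma_{X_n}^{-1}b_n}_{\text{confounding part}}.
\end{equation}

Liu and Chan \citep{lc} test for the second part with a statistic $\D(\ta_n)$, the first moment deviation. For randomly oriented $a_n$ and $b_n$, they show that it tends to $0$ in causal cases. Their main result, Theorem 2 of \citep{lc}, computes its limit in confounding cases.

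The obstacle is that $\Sigma_{X_n}$ is random and depends on $b_n$, as does $\ta_n$. The proof in \citep{lc} meets it by decomposing the spectral measure that $\ta_n$ induces on $\Sigma_{X_n}$. We show that this step can be omitted. The resulting proof is simpler in two ways.
\begin{enumerate}
\item No limit theorem is applied to $\Sigma_{X_n}$ or its inverse. We first write the confounding part as a scalar multiple of $\Sigma_{E_n}^{-1}b_n$. The formula then follows from three inner products, with no decomposition lemmas and no conditioning on $b_n$.
\item The only probabilistic estimate is the variance of a sum of independent terms. It handles the causal, confounding and mixed terms together, and it replaces all the results that \citep{lc} imports from \citep{js1}.
\end{enumerate}
The complete argument consists of the proofs of Lemma~\ref{lem:lln} and Theorem~\ref{thm:main}. Section~\ref{sec:decay} is a supplement and is not used in it.

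\section{Related work}

The earlier work is phrased in terms of two measures.

\begin{definition}[Spectral measures]
Let $A$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. Its tracial spectral measure, and the spectral measure induced by $\phi\in\mathbb{R}^n$, are
\[
\mu_A^\tau=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad
\mu_{A,\phi}=\sum_{i=1}^n(u_i^T\phi)^2\,\delta_{\lambda_i}.
\]
\end{definition}

Janzing and Sch\"olkopf \citep[Theorem 1]{js1} prove three statements of weak convergence in probability. Two give the limits of $\mu_{\Sigma_{X_n},a_n}$ and $\mu_{\Sigma_{E_n},b_n}$. The third says that $\mu_{\Sigma_{X_n},\ta_n}$ is asymptotically the sum of the measures induced by the two parts of \eqref{eq:reg}. The proof of Liu and Chan, which is the only earlier proof of their formula that we know, builds on this as follows.
\begin{enumerate}
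\item Split the first moment of $\mu_{\Sigma_{X_n},\ta_n}$ by the decomposition theorem, and split $\|\ta_n\|^2$ by a separate orthogonality argument.
\item Cancel the causal part, using the limit of $\mu_{\Sigma_{X_n},a_n}$.
\item Evaluate the two remaining terms by the Sherman--Morrison formula, and apply measure convergence again to $\Sigma_{E_n}^{-1}$ and $\Sigma_{E_n}^{-2}$.
\end{enumerate}

Our two ingredients are known. The proportionality of $\Sigma_{X_n}^{-1}b_n$ and $\Sigma_{E_n}^{-1}b_n$ is a special case of the Sherman--Morrison formula, and it appears in \citep{js1} and in step 3 above. Lemma~\ref{lem:lln} is a weak form of the standard concentration of quadratic forms. Stronger forms are derived from concentration on the sphere in \citep{jhs,bgn}, and moment bounds for independent entries are in \citep[Lemma B.26]{bs}. For a different model, with a high dimensional confounder, Janzing and Sch\"olkopf \citep{js2} use Gaussian coordinates and the law of large numbers, and Rendsburg et al.\ \citep{rvgl} use concentration of quadratic forms. Our contribution is the observation that using the proportionality \emph{first} makes steps 1 and 2, and the theory behind them, unnecessary.

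\section{First moments of spectral measures}

Write $M(\mu)=\int s\,d\mu(s)$ and $\tau_n(A)=\frac1n\operatorname{tr}A$. By definition, $M(\mu_{A,\phi})=\phi^TA\phi$ and $M(\mu_A^\tau)=\tau_n(A)$. The statistic of \citep{lc} compares these two moments.

\begin{definition}[First moment deviation]
For $\phi_n\in\mathbb{R}^n$, let
\begin{equation}\label{eq:D}
\D(\phi_n)=\bigl|\phi_n^T\Sigma_{X_n}\phi_n-\|\phi_n\|^2\,\tau_n(\Sigma_{X_n})\bigr|.
\end{equation}
Its limit in probability, when there is one, is denoted by $\D(\phi_\infty)$.
\end{definition}

A sequence of matrices is \emph{bounded} if their operator norms are at most some constant $K$. If symmetric matrices $A_n$ are bounded and $\mu^\tau_{A_n}\to\mu$ weakly, then
\begin{equation}\label{eq:trace}
\tau_n(A_n)\to M(\mu),
\end{equation}
because all these measures are supported on $[-K,K]$. This is our only use of spectral measures.

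Arrows between random quantities denote convergence in probability as $n\to\infty$, unless stated otherwise. Such limits are preserved by sums, products and absolute values, and by quotients whose denominator has a nonzero limit.

\section{$\D(\ta_\infty)$ in causal cases}

In causal cases $c\|b_n\|=0$, so $\ta_n=a_n$.

\begin{assumption}\label{as:causal}
The vector $a_n$ is uniform on the sphere of fixed radius $r_a$ in $\mathbb{R}^n$. The matrices $\Sigma_{X_n}$ form a given bounded sequence, and $\mu^\tau_{\Sigma_{X_n}}$ has a weak limit $\mu^\infty$.
\end{assumption}

We state our only lemma for two vectors, so that it serves in confounding cases as well.

\begin{lemma}[Law of large numbers]\label{lem:lln}
Let $a_n,b_n$ be independent and uniform on the spheres of radii $r_a,r_b$ in $\mathbb{R}^n$. Let $A_n$ be a bounded sequence of deterministic symmetric matrices with $\tau_n(A_n)\to m$. Then
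\[
a_n^TA_na_n\to r_a^2m,\qquad b_n^TA_nb_n\to r_b^2m,\qquad a_n^TA_nb_n\to0 .
\]
\end{lemma}

\begin{proof}
The claims depend only on the law of $(a_n,b_n)$ for each $n$. So we may take $a_n=r_ag/\|g\|$ and $b_n=r_bh/\|h\|$, with $g,h$ independent standard Gaussian vectors. By rotation invariance we may also take $A_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $|\lambda_i|\le K$. The averages
\[
\frac1n\sum_{i=1}^n\lambda_ig_i^2,\qquad
\frac1n\sum_{i=1}^n\lambda_ih_i^2,\qquad
\frac1n\sum_{i=1}^n\lambda_ig_ih_i
\]
have means $\tau_n(A_n)$, $\tau_n(A_n)$ and $0$. Each has independent terms, and hence variance at most $2K^2/n$. By Chebyshev's inequality they tend to $m$, $m$ and $0$. The case $A_n=I$ gives $\|g\|^2/n\to1$ and $\|h\|^2/n\to1$. Dividing the three averages by $\|g\|^2/n$, $\|h\|^2/n$ and $\|g\|\|h\|/n$ respectively proves the claims.
\end{proof}

\begin{theorem}[{First moment coincidence; \citep[Theorem 1]{lc}}]
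Under Assumption~\ref{as:causal}, $\D(a_\infty)=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:trace} and Lemma~\ref{lem:lln}, both terms in \eqref{eq:D} tend to $r_a^2M(\mu^\infty)$.
\end{proof}

\section{$\D(\ta_\infty)$ in confounding cases}

\subsection{Rotation invariant generating model}

The hypotheses are Assumptions 2 and 3 of \citep{lc}.

\begin{assumption}\label{as:noise}
The matrices $\Sigma_{E_n}$ form a given positive definite sequence. For each $j\in\{1,-1,-2\}$, the powers $\Sigma_{E_n}^j$ are bounded, and their tracial spectral measures have a weak limit $\mu_j^\infty$.
\end{assumption}

\begin{assumption}\label{as:vec}
The vectors $a_n$ and $b_n$ are independent and uniform on the spheres of fixed radii $r_a$ and $r_b$ in $\mathbb{R}^n$.
\end{assumption}

The independence of $a_n$ and $b_n$ is explicit in the generating model of \citep{js1}. Liu and Chan leave it implicit in their assumption and invoke it in the proof of their Lemma 2.

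Put $m_j=M(\mu_j^\infty)$. These numbers are finite and nonnegative, and $\tau_n(\Sigma_{E_n}^j)\to m_j$ by \eqref{eq:trace}. Thus Lemma~\ref{lem:lln} applies to each of $I$, $\Sigma_{E_n}$, $\Sigma_{E_n}^{-1}$ and $\Sigma_{E_n}^{-2}$.

\subsection{The value of $\D(\ta_\infty)$}

\begin{theorem}[{First moment deviation; \citep[Theorem 2]{lc}}]\label{thm:main}
In the model \eqref{eq:x}--\eqref{eq:y}, under Assumptions~\ref{as:noise} and~\ref{as:vec}, $\D(\ta_n)$ converges in probability to
\begin{equation}\label{eq:main}
\D(\ta_\infty)=\frac{c^2r_b^2}{(1+r_b^2m_{-1})^2}\,
\bigl|\,m_{-1}-m_{-2}m_1+r_b^2m_{-1}^2\,\bigr| .
\end{equation}
\end{theorem}

\begin{proof}
Drop the index $n$ from the vectors and write $S=\Sigma_{E_n}$. Since $(S+bb^T)S^{-1}b=(1+b^TS^{-1}b)\,b$, equation \eqref{eq:reg} becomes
\begin{equation}\label{eq:k}
\ta=a+kS^{-1}b,\qquad k=\frac{c}{1+b^TS^{-1}b}.
\end{equation}
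By Lemma~\ref{lem:lln}, $k\to\kappa:=c/(1+r_b^2m_{-1})$, and
\begin{alignat}{2}
\ta^TS\ta&=a^TSa+2k\,a^Tb+k^2\,b^TS^{-1}b
&&\;\to\; r_a^2m_1+\kappa^2r_b^2m_{-1}, \label{eq:one}\\
\ta^T\ta&=r_a^2+2k\,a^TS^{-1}b+k^2\,b^TS^{-2}b
&&\;\to\; r_a^2+\kappa^2r_b^2m_{-2}, \label{eq:two}\\
b^T\ta&=a^Tb+k\,b^TS^{-1}b
&&\;\to\; \kappa r_b^2m_{-1}. \label{eq:three}
\end{alignat}
By \eqref{eq:cov} and \eqref{eq:D},
\begin{equation}\label{eq:split}
\D(\ta)=\Bigl|\,\ta^TS\ta-\Bigl(\tau_n(S)+\frac{r_b^2}{n}\Bigr)\ta^T\ta+(b^T\ta)^2\Bigr| .
\end{equation}
Insert the three limits and $\tau_n(S)+r_b^2/n\to m_1$. The terms $r_a^2m_1$ cancel, leaving $\kappa^2r_b^2\,|m_{-1}-m_{-2}m_1+r_b^2m_{-1}^2|$.
\end{proof}

\begin{remark}
The formula printed in \citep{lc} has a further term $-\tau_\infty(r_b^2)\,m_{-2}$ inside the absolute value, where $\tau_\infty(r_b^2)=\lim r_b^2/n=0$. It corresponds to $r_b^2/n$ in \eqref{eq:split}. Since $m_{-2}$ is finite under Assumption~\ref{as:noise}, this term is zero and the two statements are identical.
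\end{remark}

\begin{remark}
Both \citep{js1} and \citep{lc} anticipate that rotation invariance can be weakened. Let $a_n=r_ag/\|g\|$ and $b_n=r_bh/\|h\|$, where the $2n$ entries of $g,h$ are independent draws from a fixed law with mean $0$, variance $1$, finite fourth moment and no atom at $0$. The products $g_ig_j$ with $i\le j$ are pairwise uncorrelated, and so are all the products $g_ih_j$. Hence, without diagonalizing, $g^TA_ng/n$, $h^TA_nh/n$ and $g^TA_nh/n$ have the same means as before and variances $O(n^{-2}\operatorname{tr}A_n^2)=O(1/n)$. Lemma~\ref{lem:lln} and both theorems therefore remain true. This covers the normalized uniform coefficients in the experiments of \citep{lc}.
\end{remark}

\subsection{Identifiability with decaying eigenvalues}\label{sec:decay}

A confounder is called non-identifiable by this statistic if $\D(\ta_\infty)=0$. In studying this, Liu and Chan also apply their formula formally to two spectra for which $\Sigma_{E_n}^{-1}$ is unbounded, so that Assumption~\ref{as:noise} fails. This is why they retain the term $\tau_\infty(r_b^2)m_{-2}$. The exact identities in \eqref{eq:k}--\eqref{eq:split} decide both cases.

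\begin{proposition}\label{prop:decay}
Let Assumption~\ref{as:vec} hold with $c\,r_b\ne0$. Let $\Sigma_{E_n}$ be deterministic with eigenvalues $\sigma_1,\dots,\sigma_n$, where $\sigma_1>0$ is fixed.
\begin{enumerate}
\item If $\sigma_i=\sigma_1/i$, then $\D(\ta_\infty)=c^2$.
\item If $\sigma_i=\sigma_1e^{-(i-1)}$, then $\D(\ta_n)$ converges in distribution to $c^2|1-\rho V/U^2|$, where
\[
\rho=1+\frac{e\sigma_1}{(e-1)r_b^2},\qquad
U=\sum_{j\ge0}e^{-j}\xi_j^2,\qquad V=\sum_{j\ge0}e^{-2j}\xi_j^2,
\]
and the $\xi_j$ are independent standard Gaussians. The limit law has no atoms.
\end{enumerate}
\end{proposition}

\begin{proof}
Keep the notation of the last proof, and put
\[
p=b^TS^{-1}b,\qquad q=b^TS^{-2}b,\qquad t=\tau_n(S)+r_b^2/n,\qquad W_n=tq/p^2 .
\]
In both cases $S$ is bounded and $t\to0$. By Lemma~\ref{lem:lln}, $a^TSa$, $b^TSb$ and $a^Tb$ tend to $0$. The Cauchy--Schwarz inequality gives $1/p\le b^TSb/r_b^4\to0$, so $k\to0$ and $kp\to c$. The equalities in \eqref{eq:one} and \eqref{eq:three} then give $\ta^TS\ta\to0$ and $b^T\ta\to c$. By \eqref{eq:k} and the triangle inequality,
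\[
\Bigl|\sqrt t\,\|\ta\|-|kp|\sqrt{W_n}\Bigr|\le r_a\sqrt t\to0 .
\]
So if $W_n$ converges in distribution to $W$, then \eqref{eq:split} and Slutsky's theorem show that $\D(\ta_n)$ converges in distribution to $c^2|1-W|$.

In case 1, the matrices $S^{-1}/n$ are bounded, with normalized trace $(n+1)/(2n\sigma_1)$. Lemma~\ref{lem:lln} gives $p/n\to r_b^2/(2\sigma_1)$, while $q/n^2\le r_b^2/\sigma_1^2$. Hence $W_n\to0$. The limit $c^2$ is constant, so the convergence holds in probability.

In case 2, order an eigenbasis of $S$ by increasing eigenvalue. In this basis take $b=r_b\xi/\|\xi\|$ with $\xi=(\xi_0,\dots,\xi_{n-1})^T$. Then
\[
W_n=\frac{nt}{r_b^2}\cdot\frac{\|\xi\|^2}{n}\cdot
\frac{\sum_{j<n}e^{-2j}\xi_j^2}{\bigl(\sum_{j<n}e^{-j}\xi_j^2\bigr)^2}
\;\to\;\rho\,\frac{V}{U^2},
\]
because $nt=\operatorname{tr}S+r_b^2\to\rho r_b^2$, and $U,V$ are almost surely positive and have finite means. Finally, given $\xi_1,\xi_2,\dots$, the ratio $V/U^2$ has the form $(x+v)/(x+u)^2$ with $x=\xi_0^2$. This function takes each value at most twice, and $x$ has a density. So neither $V/U^2$ nor $c^2|1-\rho V/U^2|$ has atoms.
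\end{proof}

Case 1 confirms the value stated in \citep{lc}. In case 2, the constant stated there is what one obtains by replacing $U$ and $V$ with their means, and it vanishes at $r_b^2=e\sigma_1/2$. Proposition~\ref{prop:decay} shows that there is in fact no constant limit, and that $\D(\ta_n)$ does not tend to $0$ for any $r_b>0$. Thus a deterministic formula such as \eqref{eq:main} cannot extend to all spectra with unbounded inverse.

\section{Conclusions}

The first moment deviation formula of Liu and Chan follows from a weighted law of large numbers once the regression vector is written as $a_n+k\Sigma_{E_n}^{-1}b_n$. Convergence and decomposition theorems for vector induced spectral measures are not needed. The proof also shows that rotation invariance can be relaxed, whereas some control of the smallest noise eigenvalues is necessary for a deterministic limit.

\end{document}
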